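# Optimal control of plasticity with inertia by square integrable forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Sobolev regularity the volume force needs in the optimal control of elasto plasticity with linear kinematic hardening and inertia. Any positive regularity, in time or in space, turns weak convergence of the forces into strong convergence of the states. Optimal controls then exist without a compactness assumption. With no regularity this fails for every yield set, because uniformly bounded forces can sustain short elastic waves whose peaks produce plastic flow. As a consequence, a quadratic tracking problem with the usual $L^2$ Tikhonov term may have no solution. For the von Mises condition the flow rule is lost entirely: strictly inside the yield surface, any regular, trace free and compactly supported plastic flow is a limit of solutions with uniformly bounded forces.

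## 1 Introduction

This paper studies the problem

$$
\left\{\begin{aligned}
\min\quad &\Psi(u,\dot u,z)+\frac{\alpha}{2}\|f\|_{\mathfrak X_c}^2,\qquad f\in\mathfrak X_c,\\
\text{s.t.}\quad &\rho\ddot u-\operatorname{div}\mathbb C(\nabla^s u-z)=f,\\
&\dot z\in A\big(\mathbb C\nabla^s u-(\mathbb C+\mathbb B)z\big),\\
&(u,\dot u,z)(0)=(u_0,v_0,z_0),
\end{aligned}\right.\tag{1.1}
$$

which was posed by Walther [15]. A body $\Omega\subset\mathbb R^d$ of density $\rho$ is driven by the volume force $f$ during the time interval $[0,T]$. Its displacement is $u$ and its plastic strain is $z$. The tensors $\mathbb C$ and $\mathbb B$ describe elasticity and hardening, and the maximal monotone operator $A$ is the flow rule.

In [15] the control space $\mathfrak X_c$ is embedded into $H^1(0,T;L^2(\Omega))$. Existence of an optimal control is proven there under the further assumption that integration in time is compact from $\mathfrak X_c$ into $L^1(0,T;L^2(\Omega))$. This excludes $H^1(0,T;L^2(\Omega))$ itself. The customary control space for a wave equation would instead be $L^2((0,T)\times\Omega)$, and the state equation is well posed for such forces. So we ask: *is the regularity of the control required by the problem or only by the method, and what becomes of the flow rule without it?*

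The answer has three parts.

1. Any Sobolev regularity of order $s>0$, in time or in space, gives existence of optimal controls for every $A$. The compactness assumption can be dropped (Theorems 3.3 and 4.1).
2. The order $s=0$ does not suffice. For every yield set and all $\mathbb C$, $\mathbb B$ and $d$, there are uniformly bounded forces whose displacements tend to zero while their plastic strains converge strongly to a nonzero limit (Theorem 3.8). For every $\alpha>0$ there is a quadratic tracking functional for which (1.1) has no solution in $L^2$ (Theorem 4.3).
3. For an isotropic von Mises material, limits of solutions with uniformly bounded forces retain the yield condition and plastic incompressibility. Inside the yield surface, the direction and speed of their plastic flow can be prescribed freely (Theorem 5.1). For a clamped body and $\alpha\searrow0$, tracking of $u$ and $z$ becomes a projection onto an explicit convex set, even with regular controls (Corollary 5.2).

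We now compare these results with earlier work. The state equation was solved by Gröger [7]. The closest existence results for its optimal control are [15] and the abstract theory in [11], both of which use a full time derivative and compactness. Additional time regularity is also required in [16] for a nonsmooth Maxwell system. Semilinear wave equations do not need it, see for instance [10], since their nonlinearity acts on the displacement, which converges strongly. Existence and long time behavior for wave equations with hysteresis are treated in [9, 14]. Nonuniqueness for tracking problems with a weakly continuous solution operator is shown in [5]. Nonexistence caused by oscillations is classical when the control is a coefficient [12], whereas here the control enters linearly as a source.

The mechanism behind the second and third results is known in materials science. Ultrasound lowers the apparent yield stress [2], and one explanation is that the vibration is superposed on the mean stress [13]. Our ansatz is the multiphase one of nonlinear geometric optics, cf. [8], and Lemma 4.2 adapts the iteration of Borwein and Preiss [3]. We are not aware of earlier results on which plastic flows can be produced by bounded forces in this way, or on the solvability of (1.1) in $L^2$.

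Section 2 fixes the setting. Section 3 studies the state equation under weak convergence of the forces, and Section 4 draws the conclusions for (1.1). Section 5 is devoted to the von Mises flow rule.

## 2 Notation and Standing Assumptions

**Notation.** For a Hilbert space $X$ we write $L^2(X)$, $H^s(X)$ and $C(X)$ for the spaces of $X$-valued functions on $[0,T]$. In $L^2$, $H^s$ and $H^1_D$ we omit the domain $\Omega$ and the finite dimensional target space. The scalar product of $L^2$ is $(\cdot,\cdot)$. The space of symmetric matrices is $\mathbb R^{d\times d}_s$, with the Frobenius product "$:$", and $a\odot\nu:=\frac12(a\otimes\nu+\nu\otimes a)$. The normal cone of a convex set $K$ at $\tau$ is $N_K(\tau)$, which is empty for $\tau\notin K$. We set $\mathbb T:=\mathbb R/\mathbb Z$, and $C$ denotes a generic constant.

### Standing Assumptions

The assumptions on the state equation are those of [15].

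**Domain.** The domain $\Omega$ is bounded and Lipschitz. Its boundary is split into a closed part $\Gamma_D$ of positive measure and the remainder $\Gamma_N$, and $\Omega\cup\Gamma_N$ is Gröger regular. Functions in $H^1_D$ vanish on $\Gamma_D$.

**Coefficients.** The density $\rho>0$ is constant. The tensors $\mathbb C,\mathbb B\in\mathcal L(\mathbb R^{d\times d}_s)$ are constant, symmetric and coercive.

**Operators.** We denote by $-\operatorname{div}$ the adjoint of $\nabla^s:H^1_D\to L^2$, so that $\Gamma_N$ is traction free. The operator $A$ is maximal monotone on $L^2$ and its resolvents act pointwise.

**Initial data.** The data $u_0,v_0\in H^1_D$ and $z_0\in L^2$ satisfy $\mathbb C\nabla^su_0-(\mathbb C+\mathbb B)z_0\in D(A)$ and $\operatorname{div}\mathbb C(\nabla^su_0-z_0)\in L^2$.

**Optimization problem.** States $y=(u,v,z)$ take values in $\mathcal H:=H^1_D\times L^2\times L^2$, equipped with any of its equivalent scalar products. By Korn's inequality, the energy
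$$
\mathcal E(y):=\frac\rho2(v,v)+\frac12\big(\mathbb C(\nabla^su-z),\nabla^su-z\big)+\frac12(\mathbb Bz,z)
$$
is equivalent to $\|y\|_{\mathcal H}^2$. The function $\Psi:L^2(\mathcal H)\to\mathbb R$ is continuous and bounded from below, $\alpha>0$, and $\mathfrak X_c$ is a Hilbert space continuously embedded into $L^2(L^2)$.

## 3 State Equation

We first extend the solution operator to square integrable forces. Then we examine weakly convergent forces, with and without additional regularity.

### 3.1 Histories and Solutions

We need a name for motions which may violate the flow rule.

**Definition 3.1 (History).** A *history* is a pair $u\in H^1(H^1_D)\cap H^2(L^2)$, $z\in H^1(L^2)$ which attains the initial data and whose *force*
$$f:=\rho\ddot u-\operatorname{div}\mathbb C(\nabla^su-z)$$
belongs to $L^2(L^2)$. We write $y:=(u,\dot u,z)$ and $q:=\mathbb C\nabla^su-(\mathbb C+\mathbb B)z$. A history is a *solution* if $\dot z\in A(q)$ almost everywhere in $(0,T)$.

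Every $f\in H^1(L^2)$ is the force of exactly one solution, see [7, Theorem 5.1] and [15, Section 3.2]. Differentiating the energy gives

$$
\mathcal E(y(t))=\mathcal E(y(0))+\int_0^t(f,\dot u)-(q,\dot z)\,dt'\tag{3.1}
$$

for every history. The same identity holds for the difference of two histories.

**Lemma 3.2 (Solution operator).** *There is a unique Lipschitz continuous map $\mathcal S:L^2(L^2)\to C(\mathcal H)$ such that $\mathcal Sf=y$ for every solution with force $f$. For all $f_1,f_2\in L^2(L^2)$, the states $y_i=(u_i,v_i,z_i)=\mathcal Sf_i$ satisfy*

$$
\mathcal E(y_1(t)-y_2(t))\le\int_0^t(f_1-f_2,v_1-v_2)\,dt'\tag{3.2}
$$

*and*

$$
\dot u_i=v_i,\qquad\rho\dot v_i-\operatorname{div}\mathbb C(\nabla^su_i-z_i)=f_i\quad\text{in }L^2((H^1_D)^*).\tag{3.3}
$$

*In particular, $\mathcal S$ is injective.*

*Proof.* For solutions, (3.2) follows from (3.1) and the monotonicity of $A$. Taking the maximum over $t$ gives $\|y_1-y_2\|_{C(\mathcal H)}\le C\|f_1-f_2\|_{L^2(L^2)}$. We extend $\mathcal S$ by the density of $H^1(L^2)$ in $L^2(L^2)$. Both (3.2) and (3.3) pass to the limit. ∎

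Thus $\mathcal Sf$ is the weak solution in the sense of Brezis [4]. We read the constraint in (1.1) as $(u,\dot u,z)=\mathcal Sf$.

### 3.2 Forces with Some Regularity

**Theorem 3.3 (Strong convergence of the state).** *Let $f_n\rightharpoonup f$ in $L^2(L^2)$ and $(u_n,v_n,z_n)=\mathcal Sf_n$. Suppose that one of the following holds:*

*(i) $(f_n)$ is bounded in $H^s(L^2)$ for some $s>0$;*

*(ii) $(f_n)$ is bounded in $L^2(H^s)$ for some $s>0$;*

*(iii) $(v_n)$ converges strongly in $L^2(L^2)$.*

*Then $\mathcal Sf_n\to\mathcal Sf$ in $C(\mathcal H)$.*

*Proof.* Let $(u,v,z)=\mathcal Sf$, $g_n:=f_n-f$ and $w_n:=u_n-u$. By Lemma 3.2 the states are bounded in $C(\mathcal H)$. Hence the functions
$$I_n(t):=\int_0^t(g_n,\dot w_n)\,dt'$$
are equicontinuous. In view of (3.2), it suffices to show $I_n(t)\to0$ for each fixed $t\in(0,T]$. In case (iii) this is immediate.

In the other cases we may assume $s<1$, and $(g_n)$ is bounded in the respective space. We construct orthogonal projections $\Pi_k$ of $L^2(0,t;L^2)$ with two properties:

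- $\sup_n\|(I-\Pi_k)g_n\|\to0$ as $k\to\infty$;
- $(\Pi_k\dot w_n)_n$ is precompact for each $k$.

This is enough, since
$$
I_n(t)=\int_0^t(g_n,\Pi_k\dot w_n)\,dt'+\int_0^t((I-\Pi_k)g_n,\dot w_n)\,dt' .
$$
The first term tends to zero for fixed $k$, and the second is small uniformly in $n$ for large $k$.

In case (i), take an orthonormal basis $(\phi_j)\subset C_c^\infty(0,t)$ of $L^2(0,t)$. Let $\Pi_k$ project in the time variable onto the span of $\phi_1,\dots,\phi_k$. The embedding $H^s(0,t)\hookrightarrow L^2(0,t)$ is compact, so the norm of $I-\Pi_k$ between these spaces tends to zero. Expanding in an orthonormal basis of $L^2(\Omega)$ gives the same bound for $L^2$-valued functions, and hence the first property. The coefficients
$$\int_0^t\phi_j\dot w_n\,dt'=-\int_0^t\dot\phi_jw_n\,dt'$$
are bounded in $H^1_D$, so Rellich's theorem gives the second.

In case (ii), take an orthonormal basis $(\phi_j)\subset C_c^\infty(\Omega;\mathbb R^d)$ of $L^2$ and project in the space variable. The first property follows from the compactness of $H^s\hookrightarrow L^2$. By (3.3), the coefficients $(\dot w_n,\phi_j)$ are bounded in $H^1(0,t)$, which gives the second. ∎

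### 3.3 Resonant Forces

Theorem 3.3 leaves out forces which oscillate rapidly in time and space at once. Such forces can be in resonance with elastic waves. From now on, except in Theorem 4.1, we consider rate independent flow rules.

**Assumption 3.4 (Yield set).** The set $K\subsetneq\mathbb R^{d\times d}_s$ is closed and convex and contains the ball $\{|\tau|\le2r\}$ for some $r>0$. The flow rule is
$$A(q)=\{\pi\in L^2:\pi(x)\in N_K(q(x))\text{ for almost all }x\in\Omega\}.$$

**Definition 3.5 (Attainable history).** A history $(u,z)$ with force $f$ is *attainable by vibrations* if there are smooth functions $g_\varepsilon$, uniformly bounded and supported in a fixed compact subset of $(0,T]\times\Omega$, with the following property. As $\varepsilon\searrow0$, we have $g_\varepsilon\overset{*}{\rightharpoonup}0$ in $L^\infty((0,T)\times\Omega)$, and $y_\varepsilon=(u_\varepsilon,v_\varepsilon,z_\varepsilon):=\mathcal S(f+g_\varepsilon)$ satisfies
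$$
y_\varepsilon\rightharpoonup(u,\dot u,z)\ \text{ in }L^2(\mathcal H),\qquad u_\varepsilon\to u\ \text{ and }\ z_\varepsilon\to z\ \text{ in }C(L^2).
$$

**Definition 3.6 (Wave stress).** A matrix $W=\mathbb C(a\odot\nu)$ with $a\neq0$ and $|\nu|=1$ is a *wave stress* if $W\nu=\rho c^2a$ for some $c>0$.

For fixed $\nu$, the map $a\mapsto\mathbb C(a\odot\nu)\nu$ is symmetric and positive definite, so its eigenvectors span $\mathbb R^d$. Therefore the wave stresses span $\mathbb R^{d\times d}_s$. Nonzero multiples of wave stresses are again wave stresses.

The next proposition says that the flow rule only has to hold after waves have been added to $q$, and that only the average of the resulting flow has to equal $\dot z$.

**Proposition 3.7 (Superposition of waves).** *Let $(u,z)$ be a history and let $W_1,\dots,W_m$ be wave stresses. For $\theta\in\mathbb T^m$ consider finite sums*
$$
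\begin{aligned}
p(t,x,\theta)&=q(t,x)+\sum_jb_j(t,x)\,h_j(\theta_{i(j)})\,W_{i(j)},\\
\pi(t,x,\theta)&=\dot z(t,x)+\sum_l\zeta_l(t,x)\,\psi_l(\theta).
\end{aligned}
$$
*Here $h_j\in C^\infty(\mathbb T)$ and $\psi_l\in C^\infty(\mathbb T^m)$ have mean zero. The scalar functions $b_j$ are Lipschitz, the functions $\zeta_l$ with values in $\mathbb R^{d\times d}_s$ are bounded and measurable, and all $b_j,\zeta_l$ vanish outside a compact subset of $(0,T]\times\Omega$. If*

$$
\pi(t,x,\theta)\in N_K(p(t,x,\theta))\quad\text{for almost all }(t,x)\text{ and all }\theta,\tag{3.4}
$$

*then $(u,z)$ is attainable by vibrations.*

*Proof.* **Step 1: correctors.** Let $a_i,\nu_i,c_i$ belong to $W_i$. Choose $\omega\in(0,\infty)^m$ and $c_0>0$ such that $|\omega\cdot k|\ge c_0|k|^{-m}$ for all $k\in\mathbb Z^m\setminus\{0\}$. Almost every $\omega$ admits such a $c_0$. Dividing the Fourier coefficients of $\psi_l$, we find $Y_l\in C^\infty(\mathbb T^m)$ with $\omega\cdot\nabla Y_l=\psi_l$. Let $H_j$ be a periodic primitive of $h_j$, and define the phases
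$$
\theta^\varepsilon_i(t,x):=\frac{\omega_i}{\varepsilon}\Big(t+\frac{\nu_i\cdot x}{c_i}\Big).
$$

Extend $b_j$ constantly in time for $t>T$ and by zero elsewhere. Extend $\zeta_l$ by zero. Let $b_j^\delta,\zeta_l^\delta$ be their mollifications in $(t,x)$ at the scale $\delta:=\sqrt\varepsilon$. With $D$ denoting the gradient in $(t,x)$,
$$
|b_j^\delta-b_j|\le C\delta,\qquad|Db_j^\delta|+|\zeta_l^\delta|\le C,\qquad|D^2b_j^\delta|+|D\zeta_l^\delta|\le C/\delta,
$$
and $\zeta_l^\delta\to\zeta_l$ in $L^2(L^2)$. Abbreviating $i=i(j)$, we set
$$
U:=\varepsilon\sum_j\frac{c_i}{\omega_i}\,b_j^\delta\,H_j(\theta_i^\varepsilon)\,a_i,\qquad Z:=\varepsilon\sum_l\zeta_l^\delta\,Y_l(\theta^\varepsilon).
$$
For small $\varepsilon$ these smooth functions are supported in a fixed compact subset of $(0,T]\times\Omega$. Uniformly on $[0,T]\times\Omega$ we have $U,Z=O(\varepsilon)$ and $\dot U,\nabla U,\nabla Z=O(1)$, as well as

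$$
\mathbb C\nabla^sU=\sum_jb_jh_j(\theta_i^\varepsilon)W_i+O(\delta),\qquad\dot Z=\sum_l\zeta_l^\delta\psi_l(\theta^\varepsilon)+O(\delta).\tag{3.5}
$$

**Step 2: the force.** The terms of order $1/\varepsilon$ in the inertia and in the elastic force cancel. Indeed, by Definition 3.6,
$$
\rho\ddot U-\operatorname{div}\mathbb C\nabla^sU=\frac1\varepsilon\sum_j\frac{\omega_i}{c_i}\,b_j^\delta\,h_j'(\theta_i^\varepsilon)\,\big(\rho c_i^2a_i-W_i\nu_i\big)+O(1)=O(1).
$$
Hence
$$g_\varepsilon:=\rho\ddot U-\operatorname{div}\mathbb C(\nabla^sU-Z)$$
is uniformly bounded. It tends to zero in distributions because $U$ and $Z$ do, so $g_\varepsilon\overset*\rightharpoonup0$.

The pair $(\hat u,\hat z):=(u+U,z+Z)$ is a history with force $f+g_\varepsilon$. Its state $\hat y$ is bounded in $C(\mathcal H)$ and has all the convergence properties required of $y_\varepsilon$ in Definition 3.5. It remains to prove $\mathcal S(f+g_\varepsilon)-\hat y\to0$ in $C(\mathcal H)$.

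**Step 3: comparison with a solution.** Put $p_\varepsilon:=p(\cdot,\cdot,\theta^\varepsilon)$ and $\pi_\varepsilon:=\pi(\cdot,\cdot,\theta^\varepsilon)$. By (3.4) and (3.5),

$$
\pi_\varepsilon\in A(p_\varepsilon),\qquad\|\hat q-p_\varepsilon\|_{L^\infty((0,T)\times\Omega)}\le C\delta,\qquad\|\dot{\hat z}-\pi_\varepsilon\|_{L^2(L^2)}\to0.\tag{3.6}
$$

Choose $\tilde f\in H^1(L^2)$ with $\|\tilde f-f-g_\varepsilon\|_{L^2(L^2)}\le\varepsilon$, and let $(\tilde u,\tilde z)$ be the solution with this force. Its state $\tilde y$ is bounded in $C(\mathcal H)$ by Lemma 3.2. The flow rule and Assumption 3.4 give $\tilde q:\dot{\tilde z}\ge2r|\dot{\tilde z}|$. Therefore (3.1) bounds $\dot{\tilde z}$ in $L^1((0,T)\times\Omega)$, independently of $\varepsilon$.

We apply (3.1) to $\tilde y-\hat y$ and split
$$
(\tilde q-\hat q,\dot{\tilde z}-\dot{\hat z})=(\tilde q-p_\varepsilon,\dot{\tilde z}-\pi_\varepsilon)+(p_\varepsilon-\hat q,\dot{\tilde z}-\pi_\varepsilon)+(\tilde q-\hat q,\pi_\varepsilon-\dot{\hat z}).
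$$
The first term on the right is nonnegative by monotonicity. Using (3.6) for the other two, we obtain
$$
\max_{t}\mathcal E(\tilde y(t)-\hat y(t))\le C\varepsilon+C\delta\,\|\dot{\tilde z}-\pi_\varepsilon\|_{L^1((0,T)\times\Omega)}+C\|\pi_\varepsilon-\dot{\hat z}\|_{L^2(L^2)}\to0.
$$
Finally, $\|\tilde y-\mathcal S(f+g_\varepsilon)\|_{C(\mathcal H)}\le C\varepsilon$ by Lemma 3.2. ∎

A single wave already shows that Theorem 3.3 fails for $s=0$, whatever the material.

**Theorem 3.8 (Plastic flow of a body at rest).** *Let the initial data be zero. There is a Lipschitz function $z$ with $z(T)\neq0$ such that $(0,z)$ is a history, has a bounded force, and is attainable by vibrations. The limit $(0,0,z)$ does not belong to the range of $\mathcal S$.*

*Proof.* Since the wave stresses span $\mathbb R^{d\times d}_s$ and $K$ is a proper convex subset, some wave stress $W$ lies outside $K$. For $|\xi|<2r$ let
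$$\ell(\xi):=\max\{\lambda\ge0:\xi+\lambda W\in K\}.$$
This is finite, since otherwise the closed convex set $K$ would also contain the ray $\{\lambda W:\lambda\ge0\}$. The function $\ell$ is positive and concave, hence Lipschitz on $\{|\xi|\le r\}$. Let $\bar\ell$ be its maximum there.

Let $|\xi|\le r$, and let $N\neq0$ be normal to $K$ at the boundary point $\xi+\ell(\xi)W$. Testing with $\xi+rN/|N|\in K$ yields $\ell(\xi)\,N:W\ge r|N|$. Consequently the sets
$$
F(\xi):=\{N\in N_K(\xi+\ell(\xi)W):N:W=1\}
$$
are nonempty, convex and bounded by $\bar\ell/r$, and $F$ has a closed graph. A differential inclusion with such a right hand side has a local Lipschitz solution [1, Chapter 2, Section 1]. So there are $\tau_0>0$ and a Lipschitz curve $X:[0,\tau_0]\to\mathbb R^{d\times d}_s$ with
$$
X(0)=0,\qquad|(\mathbb C+\mathbb B)X|\le r,\qquad X'\in F(-(\mathbb C+\mathbb B)X)\ \text{ almost everywhere}.
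$$
Note that $X(\tau):W=\tau$.

Choose a smooth function $\tau:[0,T]\times\Omega\to[0,\tau_0]$ with compact support in $(0,T]\times\Omega$, with $\dot\tau\ge0$ and $\tau(T)\neq0$. Set $z:=X\circ\tau$. Then $z(T)\ne0$, and $(0,z)$ is a history with the bounded force $\operatorname{div}\mathbb Cz$ and with $q=-(\mathbb C+\mathbb B)z$. Almost everywhere we have $\dot z=\dot\tau X'(\tau)$ on $\{\dot\tau>0\}$ and $\dot z=0$ elsewhere. Thus

$$
\dot z\in N_K(q+\ell(q)W).\tag{3.7}
$$

Take $\chi\in C^\infty(\mathbb T;[0,1])$ equal to one on an interval, with a mean $\kappa$ so small that $\frac{\kappa}{1-\kappa}\bar\ell\,|W|\le r$. Take a smooth $\psi\ge0$ with mean one and support in that interval. Let $\eta$ be a smooth cutoff with values in $[0,1]$ and compact support in $(0,T]\times\Omega$, equal to one on the support of $\tau$. Define
$$
p:=q+\eta\,\ell(q)\,\frac{\chi(\theta)-\kappa}{1-\kappa}\,W,\qquad\pi:=\dot z\,\psi(\theta)=\dot z+\dot z\,(\psi(\theta)-1).
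$$
Where $\chi\ge\kappa$, the matrix $p$ lies on the segment from $q$ to $q+\ell(q)W$. Where $\chi<\kappa$, we have $|p|\le2r$. So $p\in K$ everywhere. If $\pi\neq0$, then $p=q+\ell(q)W$. Hence (3.7) implies (3.4), and Proposition 3.7 applies.

Finally, $\mathcal S0=0$. Inequality (3.2) with $f_2=0$ therefore shows that a state with $v=0$ vanishes identically. Thus $(0,0,z)$ is not in the range of $\mathcal S$. ∎

**Remark 3.9 (Negative dissipation).** For this history, (3.1) gives $\int_0^T(q,\dot z)\,dt=-\mathcal E(y(T))<0$. The limit stores energy although its force does no work. The energy is supplied by the vibrations, which disappear in the weak limit.

## 4 Optimal Control

### 4.1 Existence of Optimal Controls

**Theorem 4.1 (Existence without compactness).** *Let $A$ be as in Section 2. Suppose that $\mathfrak X_c$ is continuously embedded into $H^s(L^2)$ or into $L^2(H^s)$ for some $s>0$. Then (1.1) has a global solution.*

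*Proof.* A minimizing sequence is bounded in $\mathfrak X_c$, so a subsequence converges weakly to some $f$. By Theorem 3.3, its states converge to $\mathcal Sf$ in $C(\mathcal H)$. Since $\Psi$ is continuous and the norm is weakly lower semicontinuous, $f$ is optimal. ∎

This covers $\mathfrak X_c=H^1(L^2)$ and all control spaces in [15]. The weak lower semicontinuity of $\Psi$ assumed there is not needed.

### 4.2 Nonexistence for Square Integrable Controls

If $\alpha=0$ and the controls are restricted by $|f|\le L$ with $L$ large, Theorem 3.8 gives nonexistence at once. The $L^2(L^2)$ distance of $(u,z)$ from the history constructed there has infimum zero, and this is not attained. For $\alpha>0$ more is needed, because a vibration of finite frequency might be cheaper than the limit. The following lemma removes such competitors one frequency range at a time.

**Lemma 4.2 (A perturbation without minimizer).** *Let $\mathcal Y$ be a Hilbert space with orthonormal basis $(e_k)_{k\ge1}$, and let $P_k$ be the orthogonal projection onto the span of $e_1,\dots,e_k$. Let $V:\mathcal Y\to[0,\infty]$ be strongly lower semicontinuous with bounded sublevel sets. Suppose that a sequence on which $V$ is bounded converges weakly to a point $y_0$ with $V(y_0)=\infty$. Then $V+Q$ has no minimizer for some function*
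$$
Q(y)=\sum_{j\ge0}\varepsilon_j\|P_{k_j}(y-y_j)\|^2,
$$
*where $(\varepsilon_j)$ is positive and summable, $k_j\to\infty$, and $(y_j)$ is bounded.*

*Proof.* Define
$$F_0(y):=\inf\{\liminf_nV(\xi_n):\xi_n\rightharpoonup y\}.$$
Then $F_0\le V$ and $M:=F_0(y_0)<\infty$. The weak topology is metrizable on bounded sets. Hence $\{F_0\le c\}$ is the intersection of the weak closures of $\{V\le c'\}$ over $c'>c$, and is weakly compact. Adding a nonnegative continuous convex function preserves the weak compactness of sublevel sets.

For every proper $F\ge0$ with weakly compact sublevel sets, every $\xi\in\mathcal Y$ and every $\varepsilon>0$,

$$
\lim_{k\to\infty}\min\big(F+\varepsilon\|P_k(\cdot-\xi)\|^2\big)=\min\big(F+\varepsilon\|\cdot-\xi\|^2\big).\tag{4.1}
$$

Indeed, "$\le$" is clear. For the converse let $y$ be a weak accumulation point of minimizers on the left. For each fixed $l$, weak lower semicontinuity shows that $F(y)+\varepsilon\|P_l(y-\xi)\|^2$ is at most the limit. Now let $l\to\infty$.

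Choose $R>0$ such that $V>M$ on the closed ball of radius $R$ about $y_0$. Put $R_j:=2^{-j-1}R$, $\varepsilon_0:=(M+1)/R_0^2$, and $\varepsilon_j:=2^{-j}$ for $j\ge1$. We construct $F_j$ and $y_j$ with

$$
F_j(y_j)\le\min F_j+\varepsilon_jR_j^2.\tag{4.2}
$$

This holds for $j=0$. Given $F_j$ and $y_j$, let $y_{j+1}$ minimize $F_j+\varepsilon_j\|\cdot-y_j\|^2$, with minimal value $\mu_j$. Since $\mu_j\le F_j(y_j)$, (4.2) gives $\|y_{j+1}-y_j\|\le R_j$. By (4.1) there is $k_j>j$ such that
$$F_{j+1}:=F_j+\varepsilon_j\|P_{k_j}(\cdot-y_j)\|^2$$
satisfies $\min F_{j+1}\ge\mu_j-\varepsilon_{j+1}R_{j+1}^2$. As $F_{j+1}(y_{j+1})\le\mu_j$, we obtain (4.2) for $j+1$, and also $F_{j+1}(y_{j+1})\le F_j(y_j)$.

Thus $y_j\to\bar y$ strongly, with $\|\bar y-y_0\|\le R$. The values $F_j(y_j)$ decrease to some $\mu\le M$, and $\min F_j\to\mu$ by (4.2). Let $F_\infty:=\sup_jF_j=F_0+Q$, so that $F_\infty\ge\mu$. For each $i$,
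$$F_i(\bar y)\le\liminf_jF_i(y_j)\le\lim_jF_j(y_j)=\mu .$$
Hence $F_\infty(\bar y)=\mu$.

The point $\bar y$ is the only minimizer of $F_\infty$. For if $F_\infty(y)=\mu$, then
$$
\min F_j+\varepsilon_j\|P_{k_j}(y-y_j)\|^2\le F_{j+1}(y)\le\mu\le F_j(y_j)\le\min F_j+\varepsilon_jR_j^2 .
$$
So $\|P_{k_j}(y-y_j)\|\le R_j$ for all $j$, which forces $y=\bar y$.

On bounded sets, $Q$ is a uniform limit of weakly continuous functions and hence weakly continuous. By the definition of $F_0$ it follows that $\inf(V+Q)=\min F_\infty=\mu$. A minimizer of $V+Q$ would also minimize $F_\infty$ and thus equal $\bar y$. This would give $V(\bar y)\le\mu\le M$, contrary to the choice of $R$. ∎

**Theorem 4.3 (Nonexistence of optimal controls).** *Let Assumption 3.4 hold, let the initial data be zero, and let $\mathfrak X_c=L^2(L^2)$. Fix any $\alpha>0$ and any orthonormal basis $(e_k)$ of $L^2(\mathcal H)$. Then there are a desired state $y_d\in L^2(\mathcal H)$ and nonincreasing weights $\beta_k\to1$ such that (1.1) with*
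$$
\Psi(y)=\frac12\sum_{k\ge1}\beta_k\,(y-y_d,e_k)_{L^2(\mathcal H)}^2
$$
*has no global solution. The statement remains true when the constraint $|f|\le L$ almost everywhere is added, for any sufficiently large $L$.*

*Proof.* Let $\mathcal Y:=L^2(\mathcal H)$, and let $\mathcal U$ be the closed convex set of admissible controls. Since $\mathcal S$ is injective, we may define
$$
V(y):=\begin{cases}\|y\|_{\mathcal Y}^2+\alpha\|f\|^2_{L^2(L^2)}&\text{if }y=\mathcal Sf\text{ with }f\in\mathcal U,\\ \infty&\text{otherwise.}\end{cases}
$$
The sublevel sets of $V$ are bounded. To check lower semicontinuity, let $\mathcal Sf_n\to y$ in $\mathcal Y$ with $V(\mathcal Sf_n)\le c$. A subsequence of $(f_n)$ converges weakly to some $f\in\mathcal U$. Theorem 3.3 (iii) gives $y=\mathcal Sf$, and so $V(y)\le c$.

Theorem 3.8 provides the point $y_0=(0,0,z)$ required in Lemma 4.2. The approximating forces are uniformly bounded, so they lie in $\mathcal U$ when $L$ is large. Let $Q$ be given by the lemma, and set
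$$
G:=I+\sum_j\varepsilon_jP_{k_j},\qquad y_d:=G^{-1}\sum_j\varepsilon_jP_{k_j}y_j .
$$
Then $Ge_k=\beta_ke_k$, where $\beta_k=1+\sum_{j:\,k_j\ge k}\varepsilon_j$ decreases to one. Completing the square gives $\|y\|_{\mathcal Y}^2+Q(y)=2\Psi(y)+\text{const}$. Twice the objective of (1.1) is therefore $(V+Q)(\mathcal Sf)$ up to a constant, and it has no minimizer. ∎

**Remark 4.4 (Scope of the result).** The functional $\Psi$ is the tracking functional of [15, Section 5] for an equivalent scalar product on $L^2(\mathcal H)$. It satisfies all assumptions made there. Under Assumption 3.4 and for zero initial data, Theorems 4.1 and 4.3 thus show that (1.1) with $\mathfrak X_c=H^s(L^2)$ or $L^2(H^s)$, $s\ge0$, is solvable for all such tracking functionals if and only if $s>0$.

Nonexistence is not caused by admitting weak solutions. Without control constraints, restricting (1.1) to solutions in the sense of Definition 3.1 leaves the infimum unchanged, by density.

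The weights and the desired state are not explicit, and we do not know whether one can take $\beta_k=1$ for all $k$. For fixed weights, the lower semicontinuity shown above and the variational principle in [6] give an optimal control for a residual set of desired states. Any counterexample of this kind therefore needs an exceptional desired state.

## 5 Example: The von Mises Flow Rule

Theorem 3.8 produces one violation of the flow rule. We now show that, for the von Mises condition, every regular violation inside the yield surface occurs. In this section $d\in\{2,3\}$, the tensor $\mathbb B$ is arbitrary, and
$$
\mathbb C\tau=\lambda_L(\operatorname{tr}\tau)I+2\mu_L\tau,\qquad K=\{\tau:|\tau^D|\le\gamma\}.
$$
Here $\tau^D=\tau-\frac1d(\operatorname{tr}\tau)I$ is the deviator and $\gamma>0$.

**Theorem 5.1 (Loss of the flow rule).** *Let $(u,z)$ be a history with $|q^D|\le\gamma$ almost everywhere. Suppose that $\dot z$ is bounded and trace free and vanishes outside a compact set $\Sigma\subset(0,T]\times\Omega$. Suppose further that $q^D$ is Lipschitz near $\Sigma$ and that $|q^D|<\gamma$ on $\Sigma$. Then $(u,z)$ is attainable by vibrations.*

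No relation between $\dot z$ and $q$ is assumed, whereas the flow rule would force $\dot z=0$. In the proof, independent waves make the stress sweep out a box inscribed in the yield sphere. Plastic flow takes place at the corners of the box, whose normals positively span all deviators.

*Proof.* **Step 1: an orthonormal basis of waves.** If $a\perp\nu$, then $\mathbb C(a\odot\nu)=2\mu_L\,a\odot\nu$ is a wave stress with $\rho c^2=\mu_L$. Likewise $\mathbb C(\nu\otimes\nu)$ is a wave stress with $\rho c^2=\lambda_L+2\mu_L$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$. The matrices
$$
\mathbf e_i\odot\mathbf e_j\ \ (i<j),\qquad(\mathbf e_1-\mathbf e_2)\odot(\mathbf e_1+\mathbf e_2),\qquad\text{and, if }d=3,\quad(\mathbf e_3\otimes\mathbf e_3)^D
$$
form an orthogonal basis of the deviators. After scaling, we obtain wave stresses $W_1,\dots,W_m$, with $m=2$ or $m=5$, whose deviators $E_i:=W_i^D$ form an orthonormal basis. We write $q_i:=q:E_i$ and $\dot z_i:=\dot z:E_i$.

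**Step 2: the stress.** Choose $\kappa\in(0,\frac14)$ and a relatively open neighborhood $O$ of $\Sigma$ in $(0,T]\times\Omega$ on which $q^D$ is Lipschitz and $|q^D|\le(1-3\kappa)\gamma$. On $O$ define
$$
\bar q_i:=\frac{q_i}{1-2\kappa},\qquad r_i:=\Big(\bar q_i^{\,2}+\frac1m\Big(\gamma^2-\sum_{j=1}^m\bar q_j^{\,2}\Big)\Big)^{1/2}.
$$
The functions $r_i$ are Lipschitz and bounded away from zero. They satisfy $r_i>|\bar q_i|$ and $\sum_ir_i^2=\gamma^2$.

Let $\chi_+,\chi_-\in C^\infty(\mathbb T;[0,1])$ have disjoint supports and mean $\kappa$, each being equal to one on some interval. Let $\eta$ be a smooth cutoff with values in $[0,1]$ and compact support in $O$, equal to one on $\Sigma$. Set
$$
p:=q+\eta\sum_{i=1}^m\Big[(r_i-\bar q_i)\big(\chi_+(\theta_i)-\kappa\big)-(r_i+\bar q_i)\big(\chi_-(\theta_i)-\kappa\big)\Big]W_i .
$$
If $\eta$ is replaced by one, then on $O$

$$
p:E_i=\big(1-\chi_+(\theta_i)-\chi_-(\theta_i)\big)\bar q_i+\big(\chi_+(\theta_i)-\chi_-(\theta_i)\big)r_i\in[-r_i,r_i],\tag{5.1}
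$$

and so $|p^D|\le\gamma$. Since $q\in K$, convexity gives $p\in K$ for the actual cutoff as well.

**Step 3: the flow.** For a sign vector $\sigma\in\{-1,1\}^m$ define on $\Sigma$ the corner $P_\sigma$ and the multiplier $\Lambda_\sigma$ by
$$
P_\sigma:=\sum_{i=1}^m\sigma_ir_iE_i,\qquad\Lambda_\sigma:=2^{-m}\sum_{j=1}^m\frac{|\dot z_j|+\sigma_j\dot z_j}{r_j}\ge0 .
$$
Extend both by zero outside $\Sigma$. Summing over all sign vectors, we have $\sum_\sigma\sigma_i=0$ and $\sum_\sigma\sigma_i\sigma_j=2^m\delta_{ij}$. Since $\dot z$ is trace free, this yields
$$\sum_\sigma\Lambda_\sigma P_\sigma=\sum_i\dot z_iE_i=\dot z .$$

Choose smooth $\psi_\pm\ge0$ with mean one and support in $\{\chi_\pm=1\}$. Put $\psi_\sigma(\theta):=\prod_i\psi_{\sigma_i}(\theta_i)$ and
$$
\pi:=\sum_\sigma\Lambda_\sigma P_\sigma\,\psi_\sigma(\theta)=\dot z+\sum_\sigma\Lambda_\sigma P_\sigma\,(\psi_\sigma(\theta)-1).
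$$
Both $p$ and $\pi$ have the form required in Proposition 3.7.

If $\pi=0$, then (3.4) holds because $p\in K$. Otherwise $(t,x)\in\Sigma$ and $\psi_\sigma(\theta)>0$ for exactly one $\sigma$. Then $p^D=P_\sigma$ by (5.1), so $|p^D|=\gamma$, and $\pi$ is a positive multiple of $p^D$. Hence (3.4) holds again, and Proposition 3.7 gives the assertion. ∎

Theorem 5.1 also has a consequence for the regular controls of [15], because vibrations become affordable when $\alpha$ is small. Let $\mathcal Z:=L^2(L^2)\times L^2(L^2)$ be the space of pairs $(u,z)$, and define the convex set
$$
\mathcal C:=\Big\{(u,z)\in L^2(H^1_0)\times L^2(L^2):\ \operatorname{tr}z=0,\ \ \big|\big(\mathbb C\nabla^su-(\mathbb C+\mathbb B)z\big)^D\big|\le\gamma\ \text{ a.e.}\Big\}.
$$

**Corollary 5.2 (Vanishing Tikhonov parameter).** *Let $\Gamma_D=\partial\Omega$, let the initial data be zero, and let $\mathfrak X_c=H^1(L^2)$. Then $\mathcal C$ is the closure in $\mathcal Z$ of the set of solutions with forces in $\mathfrak X_c$.*

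*Moreover, let $(u_d,z_d)\in\mathcal Z$ and $\Psi(u,v,z)=\frac12\|(u,z)-(u_d,z_d)\|_{\mathcal Z}^2$. As $\alpha\searrow0$, any optimal pairs $(u_\alpha,z_\alpha)$ of (1.1) converge strongly in $\mathcal Z$ to the projection of $(u_d,z_d)$ onto $\mathcal C$.*

*Proof.* Solutions belong to $\mathcal C$, since all normals of $K$ are trace free. For $u\in H^1_0$, integration by parts gives
$$\|(\nabla^su)^D\|_{L^2}^2=\tfrac12\|\nabla u\|^2_{L^2}+\big(\tfrac12-\tfrac1d\big)\|\operatorname{div}u\|^2_{L^2}.$$
We also have

$$
\big((\mathbb C+\mathbb B)z\big)^D=2\mu_L(\nabla^su)^D-q^D.\tag{5.2}
$$

Hence, along any sequence in $\mathcal C$ which converges in $\mathcal Z$, the displacements are bounded in $L^2(H^1_0)$. The constraints are convex and pass to the weak limit. So $\mathcal C$ is closed in $\mathcal Z$.

Let $(u,z)\in\mathcal C$. Approximate $u$ in $L^2(H_0^1)$ by functions $u_k\in C_c^\infty((0,T)\times\Omega)$. Approximate $q^D$ in $L^2(L^2)$ by deviators $p_k\in C_c^\infty((0,T)\times\Omega)$ with $|p_k|<\gamma$. The map $\tau\mapsto((\mathbb C+\mathbb B)\tau)^D$ is positive definite on the deviators. We can therefore define a trace free $z_k$ by (5.2), with $u_k$ and $p_k$ in place of $u$ and $q^D$. Then $z_k$ is smooth and compactly supported, and $z_k\to z$ in $L^2(L^2)$.

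Each $(u_k,z_k)$ is a history to which Theorem 5.1 applies. By Lemma 3.2 and the density of $H^1(L^2)$ in $L^2(L^2)$, it is a limit in $\mathcal Z$ of solutions with forces in $\mathfrak X_c$. This proves the first assertion.

Optimal pairs exist by Theorem 4.1. Comparison with a fixed control shows that
$$\limsup_{\alpha\searrow0}\Psi(u_\alpha,\dot u_\alpha,z_\alpha)\le\Psi(\mathcal Sf)\qquad\text{for all }f\in\mathfrak X_c.$$
By the first assertion, the distance from $(u_\alpha,z_\alpha)\in\mathcal C$ to $(u_d,z_d)$ therefore tends to its minimum over $\mathcal C$. The parallelogram identity now gives strong convergence to the projection. ∎
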